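# A Square-Root Law for the Capacity Available to One Input of a Non-linearly Observed Random Linear Network

Claude

*Autonomous unpublished manuscript*

**A fading-memory system with $N$ linearly independent variables has total information processing capacity $N$. How much of it is available to one input when several drive the system? We answer this for stable Gaussian random linear networks whose nodes are observed through a non-linearity such as $\tanh$ or $\sin$, driven by a fixed number $K$ of independent uniform inputs. With linear observation and equal gains, each input receives $N/K$ on average. We prove that with non-linear observation it receives only $N^{1/\sqrt K+o(1)}$, for all fixed input and feedback gains. Under measurement noise of any size up to order one, the same exponent relates the capacity of one input to the total capacity. For exact measurements we also find the exponent when the gains are powers of $N$. A noise input that is only polynomially weak still leaves the signal a vanishing fraction of the capacity.**

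A physical system is rarely driven by a single signal. Other signals and environmental fluctuations enter alongside the one of interest, and a non-linear system forms products of all of them. These products occupy state variables, although they are useless for computing a function of one signal.

Dambre, Verstraeten, Schrauwen and Massar [1] made this competition measurable. Extending Jaeger's memory capacity [2], they showed that the capacities of a fading-memory system with $N$ linearly independent variables sum to $N$. They also observed that functions of one input account for only part of the sum. Their Figure 4 compares a 50-node echo state network with the value $N/K$ for a linear system with $K$ equal inputs, and shows the loss increasing with non-linearity. Capacities of groups of inputs were later measured in [3]. To our knowledge, the growth of these quantities with $N$ has not been determined for a non-linear random network.

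We determine it for a linear memory followed by a static non-linearity, the architecture underlying the approximation theorem of Boyd and Chua [4]. Here non-linearity changes the exponent of the usable capacity. A single competing input of arbitrarily small fixed amplitude reduces it from $N$ to $N^{1/\sqrt2+o(1)}$. The exponent comes from counting integer partitions. Our theorems do not cover a non-linearity inside the feedback loop.

## Results

**Dynamical systems.** The inputs $u_i(t)$, $1\le i\le K$, $t\in\mathbb Z$, are independent and uniform on $[-1,1]$. The state $s(t)\in\mathbb R^N$ and the observed variables $x_j(t)$ obey

$$s(t)=\rho Ws(t-1)+\sum_{i=1}^K\iota_i v_i u_i(t),\qquad x_j(t)=\varphi(s_j(t)).\tag{1}$$

The entries of $W$ and of the $v_i$ are independent centred Gaussians, with variances $1/N$ and $1$ respectively. We fix $K$ and $\rho\in(0,1)$, and put $\gamma=\ln(1/\rho)$. The input gains $\iota_i>0$ are bounded above uniformly in $N$.

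The function $\varphi$ is fixed, real on the real line, and holomorphic and bounded on the strip $|\mathrm{Im}\,\zeta|\le1$. We assume that for some $a>0$,

$$|\varphi^{(r)}(0)|\ge a^r\quad\text{for every odd }r.\tag{2}$$

Both $\tanh$ and $\sin$ qualify, with $a=1$.

With probability tending to one, $\rho W$ is stable. On this event the stationary vector $x=x(0)$ is a function of the past inputs. Limits below are taken as $N\to\infty$, in probability over the weights.

**Capacity of a group of inputs.** Write $m=(i,k)$ and $u_m=u_i(-k)$ for $k\ge0$. As in [1], we use the orthonormal basis $y_d=\prod_m\mathcal P_{d_m}(u_m)$ of products of normalized Legendre polynomials. The norm $\|\cdot\|$ is the $L^2$ norm over the inputs, corresponding to an infinite data set. We allow independent centred measurement noise of standard deviation $\lambda\ge0$ on each $x_j$.

**Definition 1.** The capacity for a function $y$ of unit norm is

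$$C[y]=1-\min_{c\in\mathbb R^N}\left\{\|y-c\cdot x\|^2+\lambda^2|c|^2\right\}.$$

For $S\subseteq\{1,\dots,K\}$, let $C_S$ be the sum of $C[y_d]$ over the basis functions involving only inputs in $S$. Put $C_{TOT}=C_{\{1,\dots,K\}}$.

When $\lambda=0$, Parseval's identity makes $C_{TOT}$ the dimension of the span of the $x_j$. This is almost surely $N$. Indeed, differentiating a relation $c\cdot x=0$ at zero input gives $c\cdot W^kv_1=0$ for all $k$, and these vectors almost surely span $\mathbb R^N$ [5].

If $\varphi$ were the identity, all capacity would lie on basis functions of degree one, each belonging to one input. With equal gains and $\lambda=0$, symmetry would give each input a mean capacity of $N/K$.

**The square-root law.** Under (2), the capacity is divided very differently.

**Theorem 2.** *Consider the system (1) with fixed positive gains and any sequence $\lambda=\lambda_N\in[0,1]$. Put $n=\ln(\sqrt N/\lambda)$, with $n=\infty$ if $\lambda=0$. For every non-empty $S$,*

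$$\ln C_S=(1+o(1))\sqrt{\frac{|S|}{K}}\;\min\left\{\ln N,\ \pi\sqrt{\frac{2Kn}{3\gamma}}\right\}.\tag{3}$$

*In particular,*

$$C_S=C_{TOT}^{\sqrt{|S|/K}+o(1)},$$

*and with exact measurements each single input has capacity $N^{1/\sqrt K+o(1)}$.*

The exponent does not depend on the gains, on $\varphi$, or on the measurement noise. Applying the theorem to the groups of $K-1$ inputs shows that all but a vanishing fraction of the capacity lies on basis functions involving every input.

**Influence of weak noise.** Since no fixed signal-to-noise ratio changes the exponent, we now let the gains depend on $N$. Given $b_1,\dots,b_K\in[0,\infty]$, define

$$\Psi_S(t)=\frac1{\gamma t}\sum_{i\in S}\mathrm{Li}_2(e^{-tb_i}),\qquad H_S(z)=\inf_{t>0}\{tz+\Psi_S(t)\},\tag{4}$$

where $\mathrm{Li}_2(q)=\sum_{r\ge1}q^r/r^2$. If some $i\in S$ has finite $b_i$, then $\Psi_S(t)\to\infty$ as $t\to0$. The infimum is then attained for $z>0$, and $H_S$ increases continuously and strictly from $0$ to $\infty$. Let $z_*$ solve $H_{\{1,\dots,K\}}(z_*)=1$.

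**Theorem 3.** *Consider the system (1) with $\lambda=0$ and $\ln(1/\iota_i)/\ln N\to b_i\in[0,\infty]$. If $S$ contains an input with finite $b_i$, then*

$$C_S=N^{H_S(z_*)+o(1)}.$$

*The exponent is less than one exactly when some input outside $S$ has finite $b_i$.*

For example, take a signal of fixed gain and one noise input of gain $N^{-b}$. Since $z_*=\max_t(1-\Psi_{\{1,2\}}(t))/t$, the signal has capacity $N^{\alpha+o(1)}$, where

$$\alpha^2=\frac{2\pi^2}{3}\max_{\tau>0}\frac{\tau-\pi^2/6-\mathrm{Li}_2(e^{-\tau b/\gamma})}{\tau^2}.\tag{5}$$

For $b/\gamma=0,\ 1/4,\ 1$, this gives $\alpha\approx0.71,\ 0.90,\ 0.99$. The exponent equals one only for $b=\infty$, that is, for noise weaker than every power of $N$.

**Which functions are computed.** Complete proofs are in the supplementary information. The mechanism is as follows.

An input received $k$ steps ago reaches the non-linearity with amplitude of order $\iota_i\rho^k$. Give each occurrence of it in a monomial the cost $\gamma k+\ln(1/\iota_i)$. After a small adjustment for the most recent inputs, we show that capacity has a sharp threshold in total cost. Every basis function of odd degree below the threshold is computed almost perfectly. Those above it together carry negligible capacity.

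At fixed gains, monomials in $J$ inputs correspond to integer partitions with parts in $J$ colours. The logarithm of the number with cost at most $E$ is asymptotic to $\pi\sqrt{2JE/(3\gamma)}$, as in the Hardy–Ramanujan formula [6]. The threshold is set either by the number of nodes or by the measurement noise. In both cases it is common to all groups of inputs, which produces the ratio $\sqrt{J/K}$.

**Connections with other areas.** The division of linear memory among many inputs was studied in [7]. Work on noisy reservoirs has expressed capacity through signal and noise covariances [8,9], bounded it for stochastic circuits [10], and reconstructed it from noisy observations [11]. Takasu and Aoyagi [12] derive sublinear growth of linear memory with the number of readout nodes, for one input and neuronal noise. Our results sum over all degrees and concern competition between inputs. They apply even with exact measurements, when no total capacity is lost.

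The proofs adapt several existing ideas. Truncating an analytic function of infinitely many variables by weighted degree is standard in approximation theory [13,14]. We count partitions with independent geometric variables [15] and use Gaussian conditioning along an iteration [16]. The singular value estimates use the small-ball method [17], distances from several rows to a subspace [18], and comparison of a polynomial with its derivatives [19]. The main task is to make the upper and lower thresholds coincide, since any constant factor between them would change the exponent.

## Discussion

For the systems (1), the identity $C_{TOT}=N$ of [1] cannot be strengthened to a guarantee that the signal receives a fixed fraction of $N$. This fails even when the signal-to-noise ratio grows as an arbitrary power of $N$. The loss comes from mixing the inputs before the non-linearity. With exact measurements, $K$ separate networks of $N/K$ nodes, each driven by one input, would give every input capacity $N/K$.

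Our statements are asymptotic, with $K$ and $\rho$ fixed. The error terms in the proofs decay slowly, and we make no quantitative prediction for networks of fifty nodes.

The echo state network simulated in [1] remains open. There, powers of an input are formed when it arrives and are attenuated afterwards. Costs therefore need not add over the factors of a monomial, and we have no reason to expect the same exponent.

## Supplementary information

**Notation.** Put $L=\ln N$. To prove both theorems together, we use a scale $R=R_N$ such that

$$\tfrac12\sqrt L\le R\le L,\qquad \ln(1/\iota_i)/R\to b_i.$$

In particular $\ln L=O(\ln R)$. Throughout, $N$ is large and implicit constants may depend on the fixed parameters. "With high probability" means with probability tending to one. We use multi-index notation, with $|d|=\sum_m d_m$.

For $m=(i,k)$, set

$$w_m=\iota_i\rho^k,\qquad \ell_m=\ln(1/w_m),\qquad \xi_{jm}=(W^kv_i)_j.$$

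Then $x_j=\varphi\big(\sum_m\xi_{jm}w_mu_m\big)$.

Let $\theta=R^{1/4}$. Call $m$ *strong* if $\ell_m<\theta$, and *weak* otherwise. There are $O(\theta)$ strong indices. Define

$$\kappa_m=\max(\ell_m,\theta),\qquad \kappa(d)=\sum_m\kappa_md_m,\qquad \mathcal D(z)=\{d:\kappa(d)\le zR^2\}.$$

Every $d\in\mathcal D(z)$ has $|d|\le zR^{7/4}$ and involves only delays $O(R^2)$.

Let $\mathcal D^+(z)$ consist of the $d$ whose weak part lies in $\mathcal D(z)$ and whose strong entries are at most $\Delta=\lceil L^{12}\rceil$. A subscript $S$ restricts either set to the inputs in $S$. We have

$$|\mathcal D_S^+(z)|\le(\Delta+1)^{O(\theta)}|\mathcal D_S(z)|=e^{o(R)}|\mathcal D_S(z)|.\tag{6}$$

Both sets are closed under decreasing entries, so their monomials and their Legendre products span the same space. The absolute values of the coefficients of $\mathcal P_r$ sum to at most $\sqrt{2r+1}(1+\sqrt2)^r\le5^r$. Also $|\mathcal P_r(0)|\le\sqrt{2r+1}$.

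### Counting basis functions

**Lemma 4.** *Fix $z>0$, and let $S$ contain an input with finite $b_i$. Then*

$$\ln|\mathcal D_S(z)|=R\,(H_S(z)+o(1)).$$

*The same holds if we count only those $d$ that have odd degree, have all entries at most $R^{1/4}$, and are supported on $I=\{m:R^{7/8}\le\ell_m\le R^{5/4}\}$.*

*Proof.* All indices in this proof belong to inputs in $S$. Note that

$$\Psi_S(t)=\frac1\gamma\sum_{i\in S}\int_{b_i}^\infty-\ln(1-e^{-ty})\,dy.$$

For each $i$, the numbers $\ell_m/R$ form a grid of mesh $\gamma/R$ whose starting point tends to $b_i$. For any fixed $t>0$,

$$|\mathcal D_S(z)|\le e^{tzR}\prod_m(1-e^{-t\kappa_m/R})^{-1}=e^{R(tz+\Psi_S(t)+o(1))}.$$

Here the strong indices contribute $O(\theta\ln R)$ to the logarithm, and the weak ones give Riemann sums of a monotone integrable function. This proves the upper bound.

Fix $0<z'<z$ and let $t$ attain $H_S(z')$, so that $-\Psi_S'(t)=z'$. Choose $d$ supported on $I$ with probability $Z^{-1}e^{-t\kappa(d)/R}$. Its entries are independent geometric variables. Riemann sums give

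$$\ln Z=R(\Psi_S(t)+o(1)),\qquad \mathbb E\kappa(d)=(z'+o(1))R^2,\qquad \operatorname{Var}\kappa(d)=O(R^3).$$

The probability that some entry exceeds $R^{1/4}$ is $O(R^{5/4}e^{-tR^{1/8}})$. Moreover,

$$\mathbb E(-1)^{|d|}=\prod_{m\in I}\tanh\frac{t\ell_m}{2R}$$

is bounded away from one, because some $\ell_m/R$ stays bounded.

Thus, with probability bounded below, $d$ meets all the stated restrictions and $\kappa(d)=(z'+o(1))R^2$. Each such $d$ has probability $e^{-R(H_S(z')+o(1))}$, so there are at least $e^{R(H_S(z')-o(1))}$ of them. Let $z'\uparrow z$. ∎

### Comparison with independent weights

We use two published facts.

- For fixed $k$, $\|W^k\|\le k+1+o(1)$ with high probability [20].
- The singular values of an $N\times p$ standard Gaussian matrix, $p\le N$, lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [21].

Let $h=\lceil L^3\rceil$, and let $\Xi$ be the $N\times Kh$ matrix of the $\xi_{jm}$ with $k<h$. Let $\mathbb Q$ be the law of a matrix of this size with independent standard Gaussian entries.

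**Lemma 5.** *If $\mathbb Q(E_N)\le e^{-L^{14}}$, then $\mathbb P(\Xi\in E_N)\to0$.*

*Proof.* Order the columns $\xi^{(1)},\xi^{(2)},\dots$ by delay and then by input, so that $\xi^{(p+K)}=W\xi^{(p)}$. Let $q_p$ be their Gram–Schmidt vectors and put $g_p=\sqrt N\,Wq_p$. The vector $q_p$ is determined by the $v_i$ and $g_1,\dots,g_{p-1}$, and is orthogonal to $q_1,\dots,q_{p-1}$. By Gaussian conditioning,

$$G=[v_1,\dots,v_K,g_1,\dots,g_{Kh-K}]$$

is a standard Gaussian matrix. With high probability $\|W\|\le3$ and the singular values of $G/\sqrt N$ lie in $[1-\delta,1+\delta]$, where $\delta=3\sqrt{Kh/N}$.

Let $\Xi_k$ denote the first $Kk$ columns, so that $\Xi_{k+1}=[v_1,\dots,v_K,W\Xi_k]$. Its value on a vector $(f,f')$ equals $G(f,f'')$ for some $f''$ with $|f''|=|\Xi_kf'|/\sqrt N$. By induction, the singular values of $\Xi/\sqrt N$ lie between $(1-\delta)^h$ and $(1+\delta)^h$. Hence

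$$\|\Xi^{\mathsf T}\Xi/N-\mathrm{Id}\|=O(\eta),\qquad \eta=L^{9/2}/\sqrt N.$$

Let $\Pi$ project onto the span of the first $p-1$ columns. Given all preceding columns, $\xi^{(p+K)}$ is Gaussian with mean $\mu=W\Pi\xi^{(p)}$ and covariance $\sigma^2\mathrm{Id}$, where $\sigma^2=|\xi^{(p)}-\Pi\xi^{(p)}|^2/N$. On the event above, $|\mu|^2=O(N\eta^2)$ and $\sigma^2=1+O(\eta)$. The relative entropy of this conditional law with respect to the standard Gaussian is then

$$\tfrac12|\mu|^2+\tfrac N2(\sigma^2-1-\ln\sigma^2)=O(L^9).$$

Define $\mathbb P'$ by generating columns from their true conditional laws until this entropy first exceeds $L^{10}$, and using standard Gaussian columns from that point on. The total variation distance between $\mathbb P'$ and the law of $\Xi$ tends to zero. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)=O(L^{13})$. Finally, the entropy inequality gives

$$\mathbb P'(E_N)\le\frac{\mathrm{KL}(\mathbb P'\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(E_N))}\to0.\qquad∎$$

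Lemma 5 implies that, with high probability, all entries of $\Xi$ have modulus at most $L^8$. The first published fact and submultiplicativity give, with high probability, $\|(\rho W)^k\|=O(\rho^{k/2})$ for all $k$. Also $|v_i|\le2\sqrt N$ with high probability. Dropping all delays $k\ge h$ therefore changes each $x_j$ by at most $e^{-\Omega(L^3)}$, uniformly in the inputs. We work on these events and absorb this error in the estimates below.

### Polynomial approximation

Cauchy's estimate gives $|\varphi^{(r)}(y)|/r!\le A2^r$ for $|\mathrm{Im}\,y|\le1/2$, with a constant $A$. For real $y$, numbers $|\zeta_m|\le L^8$ and fixed $\varepsilon\in(0,1)$, the multinomial theorem yields

$$\sum_{\kappa(d)>zR^2}\frac{|\varphi^{(|d|)}(y)|}{d!}e^{-\kappa(d)}|\zeta^d|\le Ae^{-(1-\varepsilon)zR^2}\sum_{r\ge0}\Big(2L^8\sum_me^{-\varepsilon\kappa_m}\Big)^r.\tag{7}$$

The quantity in parentheses is $O(L^8\theta e^{-\varepsilon\theta})=o(1)$. Since $\varepsilon$ is arbitrary, the left side is at most $e^{-(z-o(1))R^2}$.

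**Lemma 6.** *Fix $z>0$. With high probability there are polynomials $P_j$, with monomials in $\mathcal D^+(z)$, such that*

$$\max_j\|x_j-P_j\|\le e^{-(z-o(1))R^2}.$$

*For $d\in\mathcal D(z)$ supported on weak indices, the coefficient of $u^d$ in $P_j$ is $\varphi^{(|d|)}(0)e^{-\kappa(d)}\xi_j^d/d!$.*

*Proof.* Let $y$ be the contribution of the strong indices to the argument of $\varphi$. It lies in $[-Y,Y]$ for some $Y$ of order $L^8$. Expand about $y$ in the weak variables and discard the terms of cost above $zR^2$. Equation (7) bounds the error.

By Bernstein's approximation theorem, a function holomorphic and bounded by $B$ on $|\mathrm{Im}\,y|\le1/2$ is within $4BY(1+1/(2Y))^{-\Delta}$ of a polynomial of degree $\Delta$ on $[-Y,Y]$. We can therefore replace each $\varphi^{(r)}/r!$ by such a polynomial, with error at most $2^re^{-L^3}$, even after adding a constant to make it exact at $0$. Summing as in (7), these replacements add an error $O(e^{-L^3})$. Setting the strong variables to zero gives the stated coefficients. ∎

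### Functions below the threshold

**Proposition 7.** *Fix $0<z_1<z_2$, and suppose $|\mathcal D(z_2)|\le N^{1-\varepsilon}$ for some fixed $\varepsilon>0$. With high probability, every $l\in\mathcal D(z_1)$ of odd degree has a readout $c$ with*

$$\sqrt N\,|c|\le e^{(z_1+o(1))R^2},\qquad \|y_l-c\cdot x\|\le e^{-(z_2-z_1-o(1))R^2},$$

*uniformly in $l$.*

*Proof.* Put $\zeta_{jm}=\xi_{jm}w_me^{\kappa_m}$. Call node $j$ *quiet* if $|\zeta_{jm}|\le L$ for all $m$ with $k<h$. We will use only quiet nodes.

First work under $\mathbb Q$. The standard deviation of $\zeta_{jm}$ is $1$ for weak $m$, and lies between $1$ and $O(e^\theta)$ for strong $m$. A node is therefore quiet with probability $p\ge e^{-O(\theta^2)}$. Given that it is quiet, its coordinates are independent with densities at most $1$.

*Step 1: one polynomial.* Write $\mathcal D=\mathcal D(z_2)$, so that $|\mathcal D|=e^{O(R)}$. Put

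$$D=\lceil z_2R^{7/4}\rceil,\qquad B=3KhDL,\qquad \tau=e^{-R^{15/8}}.$$

Fix $F(\zeta)=\sum_{d\in\mathcal D}f_d\zeta^d$ with $|f|=1$, and choose $d$ maximizing $|f_d|B^{|d|}$. Then $|f_d|\ge|\mathcal D|^{-1/2}B^{-D}$. We have

$$\frac{\partial^dF(\zeta)}{d!}=\sum_{d'}f_{d+d'}\binom{d+d'}{d}\zeta^{d'}.$$

On the cube $|\zeta_m|\le L$, the terms with $d'\ne0$ total at most

$$|f_d|\sum_{r\ge1}(KhDL/B)^r=|f_d|/2.$$

Hence $|\partial^dF|\ge|f_d|/2$ throughout the cube.

For a univariate polynomial $q$ of degree at most $D$, the inequality $|q|<t|q'|$ forces its argument to lie within $Dt$ of a root. Thus any polynomial $Q$ of degree at most $D$ satisfies

$$\mathbb Q\big(|Q(\zeta_j)|<t|\partial_mQ(\zeta_j)|\ \big|\ j\text{ quiet}\big)\le2D^2t.$$

Apply this with $t=1/(4D^3)$ to the at most $D$ differentiations leading from $F$ to $\partial^dF$. With conditional probability at least $1/2$,

$$|F(\zeta_j)|\ge t^D|f_d|/2\ge e^{-O(R^{7/4}\ln R)}\ge2\tau.$$

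*Step 2: all polynomials.* By Chernoff's bound, at least $Np/4$ nodes are quiet and satisfy $|F(\zeta_j)|\ge2\tau$, except with probability $e^{-Np/16}$. On the cube, the vector $(\zeta^d)_{d\in\mathcal D}$ has norm at most $|\mathcal D|^{1/2}L^D\le1/\tau$.

Take a $\tau^2$-net of the unit sphere with at most $(3/\tau^2)^{|\mathcal D|}$ points. Since $Np=N^{1-o(1)}$ and $|\mathcal D|\le N^{1-\varepsilon}$, a union bound over the net has failure probability at most $\exp(-N^{1-o(1)})$. Outside this event, every unit $f$ has $|F(\zeta_j)|\ge\tau$ at $Np/4$ or more quiet nodes. The matrix $(\zeta_j^d)$, with quiet rows and columns in $\mathcal D$, then has full column rank and least singular value at least

$$\tfrac12\tau\sqrt{Np}=\sqrt N\,e^{-o(R^2)}.\tag{8}$$

By Lemma 5, this also holds with high probability for the network.

*Step 3: the readout.* Write $y_l=\sum_d\alpha_du^d$. Only $d\le l$ of odd degree occur, and $\sum|\alpha_d|\le5^{|l|}$. For these $d$ put

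$$\beta_d=\frac{\alpha_d\,d!\,e^{\kappa(d)}}{\varphi^{(|d|)}(0)},$$

and put $\beta_d=0$ elsewhere in $\mathcal D$. By (2) and $|d|\le D$, we have $|\beta|\le e^{(z_1+o(1))R^2}$.

By (8), there is a vector $c$, supported on quiet nodes and satisfying the claimed norm bound, with $\sum_jc_j\zeta_j^d=\beta_d$ for all $d\in\mathcal D$. The Taylor terms of $c\cdot x$ indexed by $\mathcal D$ then sum exactly to $y_l$. By (7) with $y=0$, the remainder is at most $\sqrt N|c|\,e^{-(z_2-o(1))R^2}$. ∎

### Functions above the threshold

With exact measurements, small coefficients alone do not imply small capacity, because a readout may amplify them. We must show that few linear combinations of the nodes cancel the cheaper terms.

**Proposition 8.** *Let $R=L$, suppose some $b_i$ is finite, and fix $z>z_*$. With high probability, for every $\lambda\ge0$,*

$$\sum_{d\notin\mathcal D^+(z)}C[y_d]\le L^{14}+2.$$

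*Proof.* Capacities decrease with $\lambda$, so take $\lambda=0$. Fix $z_1\in(z_*,z)$. By Lemma 4, there is a set $\mathcal G\subset\mathcal D(z_1)$ of exactly $N$ multi-indices of odd degree with the following properties. Together they involve $p=O(L^{5/4})$ variables, all weak, and their entries are at most $M=\lceil L^{1/4}\rceil$. Let $Z$ be the square matrix $(\xi_j^d)_{j\le N,\,d\in\mathcal G}$. We again begin under $\mathbb Q$.

*Step 1: distance to a subspace.* Let $g$ be a standard Gaussian variable. Uniformly over $\omega\in\mathbb C$,

$$\mathbb E\left(\frac{\max(1,|\omega|)}{|g-\omega|}\right)^{1/2}\le\mathbb E\left(1+\frac{1+|g|}{|g-\mathrm{Re}\,\omega|}\right)^{1/2}=O(1).$$

Suppose $q(g)=q_0\prod_i(g-\omega_i)$ has degree at most $M$ and a coefficient of modulus at least $B$. Then $|q_0|\prod_i\max(1,|\omega_i|)\ge2^{-M}B$. Hölder's inequality gives

$$\mathbb E|q(g)|^{-1/(2M)}\le A_0B^{-1/(2M)}$$

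with an absolute constant $A_0$.

Now let $F$ have $p$ independent Gaussian variables, degree at most $M$ in each, and a coefficient of modulus at least $B$. Integrate one variable at a time, each time retaining the coefficient polynomial that contains this term. This gives

$$\mathbb E|F|^{-1/(2M)}\le A_0^pB^{-1/(2M)}.\tag{9}$$

Put $\tau=e^{-L^{7/4}}$. A unit normal to a fixed proper subspace of $\mathbb R^{\mathcal G}$ has a coordinate of modulus at least $N^{-1/2}$. By (9) and Markov's inequality, a row of $Z$ lies within $\sqrt N\tau$ of that subspace with probability at most

$$A_0^p(N\tau)^{1/(2M)}=e^{-\Omega(L^{3/2})}\le N^{-2}.\tag{10}$$

*Step 2: few small singular values.* Put $r=\lceil L^{14}\rceil$. Suppose $|Z^{\mathsf T}c|\le\tau|c|$ on an $r$-dimensional subspace. Choose a largest $r\times r$ minor of a basis matrix for it, with row set $J$. By Cramer's rule, the subspace has a basis whose restriction to $J$ is the identity and whose entries have modulus at most one. Each row of $Z$ indexed by $J$ is therefore within $\sqrt N\tau$ of the span of the rows outside $J$.

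For fixed $J$, condition on the rows outside $J$ and apply (10) to the $r$ remaining independent rows. A union bound over $J$ gives probability at most $N^rN^{-2r}\le e^{-L^{14}}$. By Lemma 5, the network has, with high probability, a subspace $V\subset\mathbb R^N$ of codimension less than $r$ on which $|Z^{\mathsf T}c|\ge\tau|c|$.

*Step 3: from coefficients to capacity.* Take the $P_j$ of Lemma 6 for this $z$. For a unit vector $c\in V$, put $P_c=\sum_jc_jP_j$. Some $d\in\mathcal G$ has $|\sum_jc_j\xi_j^d|\ge\tau/\sqrt N$. By (2), the coefficient of $u^d$ in $P_c$ has modulus at least $e^{-(z_1+o(1))L^2}$.

For any $l\in\mathcal D^+(z)$, the coefficient of this monomial in $y_l$ has modulus at most

$$5^{zL^{7/4}}(2\Delta+1)^{O(\theta)}=e^{o(L^2)}.$$

There are $e^{O(L)}$ such $l$. Expanding $P_c$ in this basis and applying Cauchy–Schwarz therefore gives

$$\|P_c\|\ge e^{-(z_1+o(1))L^2}.$$

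On the other hand, Lemma 6 gives $\|c\cdot x-P_c\|\le e^{-(z-o(1))L^2}$.

Every unit vector of $\{c\cdot x:c\in V\}$ is thus within $e^{-\Omega(L^2)}$ of the span of the $y_l$ with $l\in\mathcal D^+(z)$. Extend an orthonormal basis of this space to one of the span of all the $x_j$, adding fewer than $r$ vectors. By Parseval's identity, the capacity outside $\mathcal D^+(z)$ is at most $r+Ne^{-\Omega(L^2)}$. ∎

### Proof of Theorems 2 and 3

For Theorem 3, take $R=L$ and $\bar z=z_*$.

For Theorem 2, all $b_i$ vanish, and it suffices to treat subsequences along which $n/L^2\to z_\infty\in[0,\infty]$.

- If $z_\infty>0$, take $R=L$ and $\bar z=\min(z_\infty,z_*)$.
- If $z_\infty=0$, take $R=\sqrt n$ and $\bar z=1$. This scale is admissible because $n\ge L/2$.

In every case we claim that

$$\ln C_S=R\,(H_S(\bar z)+o(1)).\tag{11}$$

For the lower bound, fix $0<z_1<z_2<\bar z$. Lemma 4 verifies the hypothesis of Proposition 7. The resulting readouts have vanishing error and satisfy $\lambda|c|=e^{-n}\sqrt N|c|\to0$. Hence $C[y_l]\to1$ uniformly over $l\in\mathcal D_S(z_1)$ of odd degree. By Lemma 4, $\ln C_S\ge R(H_S(z_1)-o(1))$.

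For the upper bound, fix $z>\bar z$. If $R=L$ and $z>z_*$, Proposition 8 bounds the capacity outside $\mathcal D^+(z)$ by $e^{o(R)}$. Otherwise $z>\lim n/R^2$, and $\lambda>0$. Solving the minimization in Definition 1 gives $C[y]\le\lambda^{-2}\sum_j\langle x_j,y\rangle^2$. Lemma 6 then yields

$$\sum_{d\notin\mathcal D^+(z)}C[y_d]\le\lambda^{-2}\sum_j\|x_j-P_j\|^2\le e^{2n-2(z-o(1))R^2}\to0.$$

Each remaining basis function has capacity at most one. By (6) and Lemma 4, $\ln C_S\le R(H_S(z)+o(1))$. Letting $z_1\uparrow\bar z$ and $z\downarrow\bar z$ proves (11).

When all $b_i=0$, equation (4) gives $H_S(z)=\pi\sqrt{2|S|z/(3\gamma)}$, and so $H_S(z_*)=\sqrt{|S|/K}$. Substitution in (11) proves Theorem 2.

For Theorem 3, equation (11) is the stated formula. If every input outside $S$ has $b_i=\infty$, then $\Psi_S=\Psi_{\{1,\dots,K\}}$ and the exponent is one. Otherwise $\Psi_S<\Psi_{\{1,\dots,K\}}$ everywhere. Evaluating at a value of $t$ that attains $H_{\{1,\dots,K\}}(z_*)$ gives $H_S(z_*)<1$. ∎
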